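# An Approach to Sparse Regression Exhibiting Both Robust Sparse Recovery and Optimal Stability for Every Design Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we construct a polynomial-time estimator for sparse regression and compressed sensing, called CEN (Chained Elastic Nets), that is globally Lipschitz in the Gram matrix of the design and in the correlations of the features with the response. Nothing is assumed about the design. Perturbations are measured on only $k$ of the $n$ features at a time, and the change in the estimate is measured in a combination of the $\ell_1$- and $\ell_2$-norms. The Lipschitz constant is of order $\log(1+n/k)$, which is shown to be optimal among all estimators with the same guarantee of fit.

The same estimator has the grouping effect on every design. It also achieves robust sparse recovery under the restricted isometry condition that is sharp for $\ell_1$-norm minimization. Recovery is exact without noise, has the minimax rate under Gaussian noise, and requires no knowledge of the noise level.

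In contrast, no fixed convex penalized formulation that recovers even two vectors exactly has a finite Lipschitz constant. The Lagrangian forms of CLOT and of the Elastic Net have constants of order at least $\sqrt n$ and $n$.

## 1 Introduction

A method of sparse regression should find the true vector when the design permits this. It should also give nearly the same answer on nearly the same data, whatever the design may be. We review these two requirements in turn.

### 1.1 Sparse Regression

Let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$, and let $y\in\mathbb R^m$. The standard estimators have the form
$$\hat x\in\operatorname*{argmin}_z\ \varphi(\|y-Az\|_2)+\mathcal R(z).\tag{1}$$
Lagrangian formulations use $\varphi(t)=t^2$, and square-root formulations use $\varphi(t)=t$. The constraint $Az=y$ corresponds to $\varphi(t)=+\infty$ for $t>0$.

The choice $\mathcal R(z)=\lambda_1\|z\|_1$ gives the LASSO [2]. Adding $\lambda_2\|z\|_2^2$ gives the Elastic Net (EN) [3]. Adding $\lambda_2\|z\|_2$ instead gives the CLOT formulation of Ahsen, Challapalli and Vidyasagar [1]. In Lagrangian form, EN and CLOT have the **grouping effect**: $|\hat x_i-\hat x_{i'}|$ is bounded by a multiple of $\|a_i-a_{i'}\|_2$.

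### 1.2 Compressed Sensing

Fix $1\le k\le n$. Let $\sigma_k(x)$ be the $\ell_1$-distance from $x$ to the set of $k$-sparse vectors.

**Definition 1.** An estimator achieves **robust sparse recovery** of order $k$ for $A$ if there are constants $C,D$ such that, whenever $y=Ax+\eta$ and $p\in[1,2]$,
$$\|\hat x-x\|_p\le k^{1/p-1}\,[\,C\sigma_k(x)+D\|\eta\|_2\,].$$

**Definition 2** (see [4, Definition 4.21]). The matrix $A$ has the **robust null space property (RNSP)** with constants $\rho\in(0,1)$ and $\tau>0$ if
$$\|e_S\|_2\le \frac{\rho}{\sqrt k}\|e_{S^c}\|_1+\tau\|Ae\|_2\quad\text{for all } e \text{ and all } |S|\le k.\tag{2}$$

The restricted isometry constant $\delta_k$ is the least $\delta$ such that $|\,\|Au\|_2^2-1|\le\delta$ for all $k$-sparse unit vectors $u$.

**Theorem 1** ([5]; see also [1, Theorem 6]). *Suppose $t>1$, $tk$ is an integer, and $\delta_{tk}\le\delta<\sqrt{(t-1)/t}$. Then $A$ has the RNSP with constants depending only on $t$ and $\delta$.*

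For $t\ge4/3$ this threshold is sharp for $\ell_1$-norm minimization [6]. It is proved in [1] that constrained CLOT achieves robust sparse recovery below the threshold when the weight on the $\ell_2$-norm is small enough.

### 1.3 Stability with Respect to the Design

Throughout, $L=\log_2(1+n/k)\ge1$. We use the norms
$$\|z\|_C=\|z\|_2+\frac{\|z\|_1}{\sqrt k},\qquad \|\xi\|_{(k)}=\max_u\,\langle u,\xi\rangle,\qquad \|H\|_{(k)}=\max_{u,v}\,\langle u,Hv\rangle,$$
where $u,v$ range over $k$-sparse unit vectors. The first is a multiple of a CLOT norm. They satisfy
$$|\langle\xi,z\rangle|\le\|\xi\|_{(k)}\|z\|_C,\qquad \|Hz\|_{(k)}\le\|H\|_{(k)}\|z\|_C.\tag{3}$$
The first inequality holds because the entries of $\xi$ outside its $k$ largest are at most $\|\xi\|_{(k)}/\sqrt k$ in magnitude. The second follows by taking $\xi=H^tu$.

Write $G=A^tA$ and $b=A^ty$.

**Definition 3.** An estimator is **$K$-stable** at radius $R$ if, for *all* data sets $(A,y)$ and $(A',y')$ with $n$ features,
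$$\|\hat x-\hat x'\|_C\le Kd,\qquad\text{where } d=\|b-b'\|_{(k)}+R\,\|G-G'\|_{(k)}.\tag{4}$$

These norms are suited to the case $n\gg m$. If every column of a design with unit columns moves by $\epsilon$, then $\|G-G'\|_{(k)}=O(k\epsilon)$, although the spectral norm of $G-G'$ can be of order $n\epsilon$. The $\ell_1$-term on the left of (4) detects a transfer of weight from one large set of features to another, which the $\ell_2$-norm can miss.

### 1.4 Motivation and Contributions of the Paper

The grouping effect is sought in [1] so that the selected features will be insensitive to errors in the data. However, it compares two components of one estimate, and says nothing about two estimates. Moreover, the grouping theorem of [1] concerns the Lagrangian estimator, while the recovery theorem concerns the constrained one.

This leaves open whether a single estimator can be stable on every design and exact on good designs. One cannot simply test first whether the design is good, since computing restricted isometry or null space constants is NP-hard [7].

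The contributions of this paper are as follows.

- No formulation (1) with fixed convex $\varphi$ and $\mathcal R$ is both exact and stable (Theorem 2).
- There is a polynomial-time estimator, CEN, with ridge weight $\gamma$, that is **$O(L/\gamma)$-stable with no assumption on the design** (Theorems 3 and 6).
- The same estimator achieves robust sparse recovery under the RNSP (Theorem 5 and Corollary 2).
- On every design it has the grouping effect, and its squared residual is within $O(\gamma R^2)$ of the smallest one in the ball $\|z\|_C\le R$ (Theorem 4).
- Every estimator with this guarantee of fit has stability constant $\Omega(L/\gamma)$ (Theorem 7).

Thus exact recovery can be had on top of the best possible trade-off between fit and stability.

We now compare these results with earlier work. Stability as a requirement for reproducibility is discussed in [8]. It is shown in [9] that methods which discard redundant features are not uniformly stable; CEN instead shares weight among such features. The Lipschitz bounds of [10, 11] for the LASSO and square-root LASSO are local and require a rank condition on the design. Cohen, DeVore, Petrova and Wojtaszczyk [12, Section 6] use an extension argument to obtain decoders that are Lipschitz in $y$, for one fixed restricted isometry matrix. Matrix perturbations in restricted norms appear in [13], where the estimate is compared with the true signal under a restricted isometry hypothesis.

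For arbitrary designs, the closest work is that of Koltchinskii [14, 15]. He uses entropy and $\ell_p$ penalties to keep an empirical minimizer near its population counterpart, without obtaining exact recovery. We know of no earlier efficient estimator that combines exact recovery with a bound such as (4).

Three ingredients below are borrowed: an entropy-like penalty to control the $\ell_1$-norm [14, 15], recentering with decreasing penalties as in [16], and the choice of a scale by comparing successive estimates [17]. The main new ingredient is a two-way coupling of the stages, which keeps perturbations from accumulating.

## 2 Main Theoretical Results

Section 2.1 rules out the usual formulations, and Section 2.2 defines CEN. Its fit and grouping properties are proved in Section 2.3, and recovery in Section 2.4. Section 2.5 contains the stability theorem and the matching lower bound.

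### 2.1 Lack of Stability of Exact Penalized Formulations

**Theorem 2.** *Let $n\ge2$. Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and vanish exactly at $0$. Let $\mathcal R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and finite on some nonempty open set. Suppose an estimator satisfies (1) whenever a minimizer exists. If, for some matrix $A_0$, it recovers two distinct vectors exactly from noise-free measurements, then it is not $K$-stable for any $K$ and $R$.*

**Proof:** For each $a>0$ we find a matrix $A$ and distinct vectors $x^1,x^2$, both recovered exactly from their images under $A$, such that $A^tA(x^1-x^2)=a^2(x^1-x^2)$. Then (4) forces $K\ge a^{-2}$.

Suppose first that $\varphi(t)=o(t)$ as $t\downarrow0$. Let $x^1,x^2$ be the vectors recovered with $A_0$. Comparing $x^i$ with $x^i+t(z-x^i)$ gives
$$0\le\varphi\big(t\|A_0(z-x^i)\|_2\big)+t\,[\mathcal R(z)-\mathcal R(x^i)].$$
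Dividing by $t$ and letting $t\downarrow0$ shows that both $x^i$ minimize $\mathcal R$. Hence $x^i$ is the unique solution of (1) for $A=aI$ and $y=ax^i$.

Otherwise, convexity gives $\varphi(t)\ge ct$ for some $c>0$. Choose an interior point $x^1$ of the domain of $\mathcal R$ at which $\mathcal R$ has a gradient $g^1$. Subgradients at points approaching $x^1$ converge to $g^1$ [18, Sections 24–25]. Take a unit vector $v\perp g^1$ and $M>\|g^1\|_2/c$, and set
$$A=M(I-vv^t)+a\,vv^t,\qquad x^2=x^1+\epsilon v.$$
For small $\epsilon>0$ there is $g^2\in\partial\mathcal R(x^2)$, and $\|A^{-1}g^i\|_2<c$ for $i=1,2$. For $z\ne x^i$ it follows that
$$\mathcal R(z)-\mathcal R(x^i)\ge\langle A^{-1}g^i,A(z-x^i)\rangle>-\varphi(\|A(z-x^i)\|_2).$$
Thus $x^i$ is the unique solution of (1) for $y=Ax^i$. $\square$

### 2.2 The CEN Formulation

Besides $k$, the parameters are a radius $R>0$, a ridge weight $\gamma>0$ and a number $\Lambda\ge25$. The input is any pair $(G,b)$ with $G$ symmetric and positive semidefinite.

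We describe the case $\gamma=1$. For general $\gamma$, the construction is applied to $(G/\gamma,b/\gamma)$, that is, to $(A/\sqrt\gamma,y/\sqrt\gamma)$. **All proofs are written for $\gamma=1$**, and the statements follow by this rescaling.

Define
$$r_j=2^{-j}R,\qquad\theta_j=\frac{r_j}{\sqrt k},\qquad\psi(\zeta)=\frac{\operatorname{sign}\zeta}{L}\log_2\Big(1+\frac nk\min\{|\zeta|,1\}\Big).$$
The function $\psi$ is odd, nondecreasing, bounded by $1$, and $(2n/k)$-Lipschitz. Let $\mathcal B=\{z:\|z\|_C\le R\}$, and put
$$p_j(\zeta)=\Lambda\theta_j|\zeta|+\theta_j\int_0^\zeta\psi(v/\theta_j)\,dv,\qquad P_j(z)=\begin{cases}\sum_ip_j(z_i),&z\in\mathcal B,\\+\infty,&z\notin\mathcal B.\end{cases}$$
Each $p_j$ is convex and $(\Lambda+1)\theta_j$-Lipschitz, with $p_j(0)=0$ and $p_j(\zeta)\ge\Lambda\theta_j|\zeta|$.

The **chain of length $N$** is the solution $x^1,\dots,x^N$ of
$$x^j-x^{j-1}+G(x^j-x^{j+1})+g^j=\mathbf 1_{\{j=N\}}\,b,\qquad g^j\in\partial P_j(x^j),\quad1\le j\le N,\tag{5}$$
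with the convention $x^0=x^{N+1}=0$. In terms of $(A,y)$, the vector $x^j$ minimizes
$$\tfrac12\|Az-y^j\|_2^2+\tfrac12\|z-x^{j-1}\|_2^2+P_j(z),$$
where $y^N=y$ and $y^j=Ax^{j+1}$ for $j<N$. So each stage is a modified elastic net that takes its ridge center from the preceding stage and its response from the following one. The observed response enters only once, however long the chain is.

Next we choose the length. Let $z^N$ be the last vector $x^N$ of the chain of length $N$, and let $z^0=0$. Using that chain, define
$$T_N=\max\Big\{\|z^N-z^{N-1}\|_C,\ \max_{1\le j\le N}2^{j-N}\|x^j-x^{j-1}\|_C,\ \max_{1\le j\le N}2^{j-N}\frac{\sigma_k(x^j)}{\sqrt k}\Big\},$$
$$s=\sup_{N\ge1}\ \min\{r_N,(T_N-3r_N)_+\}.$$
Since $T_1\le R<3r_1$, we have $s\le R/4$. The definition of $s$ also gives
$$r_N>s\ \Longrightarrow\ T_N\le3r_N+s\le4r_N.\tag{6}$$

Let $Z(t)$, $t>0$, be the piecewise linear path with $Z(r_{N+1})=z^N$ for $N\ge1$, and $Z(t)=z^1$ for $t\ge r_2$. For $0<t<r_1$ we can write
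$$Z(t)=\sum_{N\ge1:\ r_N>t}\omega_N(t)z^N,\qquad\sum_N\omega_N(t)r_N\le2t,\tag{7}$$
with convex weights $\omega_N(t)$ that do not depend on the data. The **CEN estimate** is
$$\hat x=Z(s),$$
where $Z(0)$ means $\lim_{t\downarrow0}Z(t)$.

**Theorem 3.** *The system (5) has a unique solution. The path $Z$ is $8$-Lipschitz in $\|\cdot\|_C$ on $[s,\infty)$, and in particular $\hat x$ is well defined. It can be computed to accuracy $\epsilon$ in a number of operations polynomial in $n$, $\|G\|_2/\gamma$ and $\log\big(2+(R+\|b\|_2/\gamma)/\epsilon\big)$.*

For a design with unit columns, $\|G\|_2\le n$.

**Proof:** For vectors $e^0,\dots,e^{N+1}$ with $e^{N+1}=0$, write
$$(\mathcal M_Ge)^j=e^j-e^{j-1}+G(e^j-e^{j+1}),\qquad Q(e)=\|e^N\|_2^2+\sum_{j=1}^N\|e^j-e^{j-1}\|_2^2,$$
and let $|v|_G^2=\langle v,Gv\rangle$. The identity $2\langle u-v,u\rangle=|u|^2-|v|^2+|u-v|^2$ holds for both quadratic forms. Summing it gives
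$$2\sum_{j=1}^N\langle(\mathcal M_Ge)^j,e^j\rangle=Q(e)-\|e^0\|_2^2+|e^1|_G^2+\sum_{j=1}^N|e^j-e^{j+1}|_G^2.\tag{8}$$
If $e^0=0$, then telescoping from either end and applying Schwarz' inequality gives
$$\|e^j\|_2^2\le c_jQ(e),\qquad c_j=\min\{j,N+1-j\}.\tag{9}$$

Write (5) as $0\in F(X)+\partial J(X)$, where $X=(x^1,\dots,x^N)$. Here $J$ consists of the terms $\Lambda\theta_j\|x^j\|_1$ and the constraints $x^j\in\mathcal B$, and $F$ contains the remaining, single-valued terms. By (8) and (9), $F$ is strongly monotone with modulus $\mu=1/(2N^2)$. It is Lipschitz with constant $M=2+2\|G\|_2+2n/k$. With $h=\mu/M^2$, the map
$$X\mapsto\operatorname{prox}_{hJ}(X-hF(X))$$
is therefore a contraction with factor $(1-\mu^2/M^2)^{1/2}$. Its fixed points are the solutions of (5), which proves existence and uniqueness.

If $N\ge2$ and $[r_{N+1},r_N]$ meets $(s,\infty)$, then $r_N>s$. By (6), the slope of $Z$ on this interval is at most $T_N/r_{N+1}\le8$. This proves the Lipschitz bound, and the existence of the limit when $s=0$.

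To compute a chain, iterate the contraction. Each block of the proximal map is a soft thresholding followed by a rescaling. Both are determined by the scalar multiplier of the constraint $x^j\in\mathcal B$, which is found by bisection.

Finally, take the least $N_0\ge2$ with $r_{N_0}\le\epsilon$, and compute the chains of length at most $N_0$ to accuracy $\epsilon$ in $\|\cdot\|_C$. This determines $\max\{s,r_{N_0}\}$ to within $2\epsilon$. Adding $2\epsilon$ gives a number $t$ with $\max\{s,r_{N_0}\}\le t\le s+5\epsilon$. The computed value of $Z(t)$ is within $41\epsilon$ of $\hat x$, and we rescale $\epsilon$. $\square$

### 2.3 Fit and Grouping Property of the CEN Formulation

**Theorem 4.** *For every $A$ and $y$, the CEN estimate lies in $\mathcal B$ and satisfies*
$$\|y-A\hat x\|_2^2\le\|y-Ax\|_2^2+3\Lambda\gamma R\,\|x\|_C\quad\text{for all }x\in\mathcal B,\tag{10}$$
$$|\hat x_i-\hat x_{i'}|\le\Big(\frac{\|y\|_2}{\gamma}+2R\sqrt{\Lambda/\gamma}\Big)\|a_i-a_{i'}\|_2\quad\text{for all }i,i'.\tag{11}$$

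**Proof:** Each assertion defines a closed convex set of estimates. By (7), it suffices to prove them for $z^N$ with $r_N>s$.

Fix $x\in\mathcal B$. Put $e^j=x^j-x$ for $0\le j\le N$, and $e^{N+1}=0$. With $\xi=b-Gx$, the system (5) becomes
$$(\mathcal M_Ge)^j+g^j=\mathbf 1_{\{j=N\}}\,\xi.\tag{12}$$
By convexity,
$$\langle g^j,e^j\rangle\ge P_j(x^j)-P_j(x)\ge-(\Lambda+1)r_j\|x\|_1/\sqrt k.$$
Pair (12) with $e^j$, sum over $j$, and use (8) and $\sum_{j\ge1} r_j\le R$. This gives
$$\|Ae^N\|_2^2-2\langle\xi,e^N\rangle\le\|x\|_2^2+2(\Lambda+1)R\|x\|_1/\sqrt k\le3\Lambda R\|x\|_C.$$
The left side equals $\|y-Az^N\|_2^2-\|y-Ax\|_2^2$, which proves (10).

For (11), set $q^j=A(x^{j+1}-x^j)$ for $j<N$, and $q^N=y-Ax^N$. Then (5) says that
$$x^j=\operatorname{prox}_{P_j}(x^{j-1}+A^tq^j).$$
This proximal map is nonexpansive and commutes with the transposition of $i$ and $i'$. It therefore cannot increase the gap between these two components. By induction on $j$,
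$$|z^N_i-z^N_{i'}|\le\|a_i-a_{i'}\|_2\sum_{j=1}^N\|q^j\|_2.$$
The bound just proved for $z^N$, with $x=0$, gives $\|q^N\|_2\le\|y\|_2$. For $j<N$, (5) and (6) give
$$\begin{aligned}\|q^j\|_2^2&=\langle x^j-x^{j-1}+g^j,\ x^{j+1}-x^j\rangle\\&\le4r_j\|x^{j+1}-x^j\|_2+P_j(x^{j+1})-P_j(x^j)\\&\le(\Lambda+1)r_j\|x^{j+1}-x^j\|_C\le2(\Lambda+1)r_j^2.\end{aligned}$$
Hence $\sum_{j<N}\|q^j\|_2\le2\sqrt\Lambda R$. $\square$

### 2.4 Robust Sparse Recovery of the CEN Formulation

**Theorem 5.** *Suppose $A$ has the RNSP with constants $\rho,\tau$, and that*
$$\Lambda\ge\frac{25}{1-\rho},\qquad\gamma\le\frac1{(8\Lambda\tau)^2}.\tag{13}$$
*If $y=Ax+\eta$ with $x\in\mathcal B$, then*
$$\|\hat x-x\|_C\le120\Lambda\,\frac{\sigma_k(x)}{\sqrt k}+\frac{10}\gamma\|A^t\eta\|_{(k)}.\tag{14}$$

The restriction $x\in\mathcal B$ is removed in Corollary 2.

**Proof:** After rescaling, $\gamma=1$ and $8\Lambda\tau\le1$. Choose $S$ with $|S|\le k$ and $\|x_{S^c}\|_1=\sigma_k(x)$. Put
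$$\sigma=\sigma_k(x)/\sqrt k,\qquad\xi=A^t\eta,\qquad\nu=\max\{\|\xi\|_{(k)},12\Lambda\sigma\}.$$
We show that $\|\hat x-x\|_C\le10\nu$.

*Step 1: growth of the penalty.* For any $e$, write
$$\alpha=\|e_S\|_1/\sqrt k,\qquad\beta=\|e_{S^c}\|_1/\sqrt k,\qquad u=\|Ae\|_2.$$
Then (2) gives $\alpha\le\rho\beta+\tau u$. If $S_0$ indexes the $k$ largest entries of $e$, then $\|e_{S_0^c}\|_2\le\|e\|_1/\sqrt k=\alpha+\beta$. Also (2) gives $\|e_{S_0}\|_2\le\alpha+\beta+\tau u$. Therefore
$$\|e\|_C\le3(\alpha+\beta)+\tau u\le6\beta+4\tau u.\tag{15}$$
Use the Lipschitz bound for $p_j$ on $S$. Off $S$, use $\Lambda\theta_j|\zeta|\le p_j(\zeta)\le(\Lambda+1)\theta_j|\zeta|$. This gives
$$\begin{aligned}\frac{P_j(x+e)-P_j(x)}{r_j}&\ge\Lambda\beta-(\Lambda+1)\alpha-(2\Lambda+1)\sigma\\&\ge24\beta-(\Lambda+1)\tau u-3\Lambda\sigma\\&\ge4\|e\|_C-u/4-\nu/4.\end{aligned}\tag{16}$$
The last line uses (15) and $(\Lambda+17)\tau\le2\Lambda\tau\le1/4$.

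*Step 2: accuracy of the chain.* Fix $N\ge1$ with $r_N\ge\nu$. With $e^j$ as in (12), write
$$u_j=\|Ae^j\|_2,\qquad v_j=\|e^j\|_2,\qquad w_j=\|e^j\|_C,\qquad B_j=u_{j+1}+r_j/4.$$
Pair (12) with $e^j$, and use (3), (16) and $\nu\le r_j$. We obtain
$$v_j^2+u_j^2+3r_jw_j\le v_jv_{j-1}+u_jB_j+r_j^2/4.$$

We first show by forward induction that $v_j\le u_{j+1}+r_j$. This holds for $j=0$, because $v_0=\|x\|_2\le R$. If it holds for $j-1$, then $v_jv_{j-1}\le v_ju_j+2r_jw_j$, and so
$$v_j^2-v_ju_j+u_j^2+r_jw_j\le u_jB_j+r_j^2/4.\tag{17}$$
Since $v^2-vu+u^2\ge(v^2+u^2)/2$, this implies $v_j^2\le B_j^2+r_j^2/2$. Thus
$$v_j\le u_{j+1}+(1/4+1/\sqrt2)\,r_j\le u_{j+1}+r_j.$$
In particular, (17) holds for every $1\le j\le N$.

We next show by backward induction that $u_j\le2r_j$, starting from $u_{N+1}=0$. If $u_{j+1}\le2r_{j+1}$, then $B_j\le5r_j/4$. Put $U=u_j/r_j$. Since $v^2-vu+u^2\ge3u^2/4$, (17) yields
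$$0\le w_j/r_j\le(1+5U-3U^2)/4.$$
The right side is negative for $U\ge2$, which completes the induction. It is also less than $1$ for every $U$. Together with $w_0\le R$, this proves
$$\|x^j-x\|_C\le r_j,\qquad0\le j\le N.\tag{18}$$

*Step 3: the choice of length.* If $r_N\ge\nu$, then (18) for the lengths $N$ and $N-1$ gives
$$\|z^N-z^{N-1}\|_C\le3r_N,\qquad\|x^j-x^{j-1}\|_C\le3r_j,\qquad\sigma_k(x^j)/\sqrt k\le\sigma+r_j\le3r_j.$$
So $T_N\le3r_N$ for all such $N$, and hence $s\le\nu$.

Let $t>\nu$. If $t<r_1$, then Theorem 3, (7) and (18) give
$$\|\hat x-x\|_C\le\|Z(s)-Z(t)\|_C+\|Z(t)-x\|_C\le8t+2t.$$
If $t\ge r_1$, then $\|\hat x-x\|_C\le2R\le4t$. Now let $t\downarrow\nu$. $\square$

As observed in [1], repeated columns destroy the restricted isometry property. The next result gives designs on which grouping and exact recovery occur together.

**Corollary 1.** *Let $A$ be obtained by repeating, any number of times, the columns of a matrix $\bar A$ that has the RNSP. Under (13), the bound (14) holds for every $k$-sparse $x\in\mathcal B$ that is constant on each class of repeated columns.*

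**Proof:** By uniqueness and symmetry, each $x^j$ is constant on the classes. So Step 1 above is needed only for vectors $e$ with this property. Take $S=\operatorname{supp}x$, which is a union of classes, and let $\bar e$ be the vector of class sums of $e$. Then $Ae=\bar A\bar e$ and $\|e\|_C\le\|\bar e\|_C$, while $\alpha$ and $\beta$ are the same for $e$ and $\bar e$. The RNSP of $\bar A$ therefore gives (15) and (16). The rest of the proof is unchanged. $\square$

### 2.5 Optimal Stability of the CEN Formulation

We now state the main theorem. Its proof is given in the Appendix.

**Theorem 6.** *For all $R,\gamma>0$ and $\Lambda\ge25$, the CEN estimator is $K$-stable at radius $R$, with*
$$K=\frac{17000}{\gamma}\log_2\Big(1+\frac nk\Big).$$
*Moreover, (4) holds for all positive semidefinite $G,G'$ and all $b,b'\in\mathbb R^n$.*

The radius can be chosen from the data.

**Corollary 2.** *Run CEN with $R=\|b\|_{(k)}/\gamma$, returning $0$ if $b=0$. Then Theorem 4 continues to hold. The bound (4) holds with constant $3K$, where $R$ in (4) is the smaller of the two radii. Under the RNSP and (13), the bound (14) holds for every $x\in\mathbb R^n$.*

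**Proof:** Theorem 4 holds for every choice of $R$.

Let $\Delta$ denote CEN with radius $1$. By homogeneity, CEN with radius $R$ equals $R\,\Delta(G,b/R)$. Suppose $0<R\le R'$, and note that $R'-R\le\|b-b'\|_{(k)}$. Theorem 6 gives
$$\|\hat x-\hat x'\|_C\le(R'-R)+K\big(\|b-(R/R')b'\|_{(k)}+R\|G-G'\|_{(k)}\big)\le3Kd.$$
If $R=0$, the bound follows from $\|\hat x'\|_C\le R'$.

For recovery, only the case $\|x\|_C>R$ remains. Use the notation in the proof of Theorem 5, and suppose that $\|x\|_C>\nu$. Then (3) gives
$$\|Ax\|_2^2=\langle b-\xi,x\rangle\le2\|x\|_C^2.$$
Now (15) with $e=x$ gives $\|x\|_C\le(\nu+\sqrt2\|x\|_C)/50$, a contradiction. Hence $\|x\|_C\le\nu$, and $\|\hat x-x\|_C\le R+\|x\|_C\le2\nu$. $\square$

For $p\in[1,2]$, interpolation gives $\|e\|_p\le k^{1/p-1/2}\|e\|_C$. Also $\|A^t\eta\|_{(k)}\le\sqrt{1+\delta_k}\,\|\eta\|_2$. By Theorem 1, the estimator of Corollary 2 therefore achieves robust sparse recovery whenever $\delta_{tk}\le\delta<\sqrt{(t-1)/t}$, with $\Lambda$ and $\gamma$ depending only on $t$ and $\delta$.

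Suppose in addition that the columns have unit norm and $\eta\sim N(0,\varsigma^2I)$. Jensen's inequality gives
$$\exp\Big(\frac{\mathbb E\|A^t\eta\|_{(k)}^2}{4k\varsigma^2}\Big)\le\frac1k\sum_{i=1}^n\mathbb E\exp\Big(\frac{\langle a_i,\eta\rangle^2}{4\varsigma^2}\Big)=\frac{\sqrt2\,n}k.$$
For $k$-sparse $x$, the mean squared error is thus $O(\varsigma^2kL)$, which is the minimax rate [19].

We next show that Theorem 6 has the best possible order. The argument follows the principle that a stable method cannot overfit [20]. Logarithmic lower bounds of a similar kind are known for soft-max functions [21].

**Theorem 7.** *Let $n\ge2k$ and $\kappa>0$. Suppose an estimator is $K$-stable at radius $R$ and satisfies, for all $A$ and $y$,*
$$\|y-A\hat x\|_2^2\le\min_{\|x\|_C\le R}\|y-Ax\|_2^2+\kappa R^2.$$
*Then $K\ge L/(96\kappa)$.*

**Proof:** Let $m=\lfloor\log_2(n/k)\rfloor\ge1$, so that $L\le3m$. For each $\omega\in\{-1,1\}^m$, give $A$ exactly $k$ columns equal to $4\sqrt{\kappa/(km)}\,\omega$. Let the remaining columns be zero.

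The vector with entries $R/(2\sqrt k)$ on the columns belonging to $\omega$, and zero elsewhere, has $\|\cdot\|_C$-norm $R$. Its image under $A$ is
$$y^\omega=2R\sqrt{\kappa/m}\,\omega,\qquad\|y^\omega\|_2^2=4\kappa R^2.$$
So the estimate $\hat x^\omega$ for $(A,y^\omega)$ has residual norm at most $\sqrt\kappa R$. Consequently
$$\langle y^\omega,A\hat x^\omega\rangle\ge2\kappa R^2.$$

Flipping one sign of $\omega$ gives $d\le16\kappa R/m$. By (4), the estimate then changes by at most $16\sqrt k\,K\kappa R/m$ in the $\ell_1$-norm. Each entry of $A\hat x^\omega$ therefore changes by at most $64KR(\kappa/m)^{3/2}$.

Let $\omega$ be uniformly distributed. Pairing sign vectors that differ only in position $p$ gives
$$\mathbb E\,[\omega_p(A\hat x^\omega)_p]\le32KR(\kappa/m)^{3/2}.$$
Summing over $p$ yields
$$2\kappa R^2\le\mathbb E\langle y^\omega,A\hat x^\omega\rangle\le64K\kappa^2R^2/m.$$
Thus $K\ge m/(32\kappa)\ge L/(96\kappa)$. $\square$

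By (10), CEN satisfies the hypothesis with $\kappa=3\Lambda\gamma$. Its stability constant is therefore optimal in $n$, $k$ and $\gamma$, up to a factor proportional to $\Lambda$. One may take $\Lambda=50$ whenever $\rho\le1/2$.

## 3 Examples

Two analytical examples illustrate the difference between stability and the grouping effect.

### 3.1 Instability of the Lagrangian CLOT and EN Formulations

Fix $\lambda_1,\lambda_2>0$. Let $n$ be a large multiple of $4$, let $H=\{1,\dots,n/2\}$, and take
$$y=(2\lambda_1,0),\qquad a_i=\Big(c_i,\ (-1)^i\sqrt{1-c_i^2}\Big),\qquad c_i=\tfrac12+\epsilon\,\mathbf 1_{\{i\in H\}}.$$
Choose $\epsilon=\lambda_2/(\lambda_1\sqrt n)$ for CLOT, and $\epsilon=8\lambda_2/n$ for EN.

The vector $t\mathbf 1_H$ has residual $(\varrho,0)$, where $\varrho=2\lambda_1-(1+2\epsilon)tn/4$. For $t>0$, the optimality conditions on $H$ are
$$(1+2\epsilon)\varrho=\lambda_1+\lambda_2\sqrt{2/n}\quad\text{(CLOT)},\qquad(1+2\epsilon)\varrho=\lambda_1+2\lambda_2t\quad\text{(EN)}.$$
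Each has a solution with $0<t<8\lambda_1/n$ and $0<\varrho<\lambda_1$. The optimality condition off $H$ is $|\varrho|\le\lambda_1$, so it holds strictly. Since all minimizers have the same residual, they are all supported in $H$ and have $\ell_1$-norm at least $\lambda_1$.

Now exchange the roles of $H$ and its complement. Each column moves by $O(\epsilon)$, and the selected feature set is replaced by a *disjoint* one. For fixed $k,R,\lambda_1,\lambda_2$, the stability constants of CLOT and EN are thus at least of order $\sqrt n$ and $n$. That of CEN is of order $\log n$.

### 3.2 Reproducibility of CEN Across Studies

Let $(X_1,Y_1),\dots,(X_m,Y_m)$ be independent copies of $(X,Y)$, and put
$$G=\frac1m\sum_iX_iX_i^t,\qquad b=\frac1m\sum_iY_iX_i.$$
Suppose $\langle X,u\rangle$ has sub-Gaussian norm at most $B$ for all $k$-sparse unit vectors $u$, and $Y$ has sub-Gaussian norm at most $BR$. We assume no linear model, no sparsity and no lower eigenvalue bound. Let $x^*$ be the CEN estimate for the population pair $(\mathbb EXX^t,\mathbb EYX)$.

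The products $\langle X,u\rangle\langle X,v\rangle$ and $Y\langle X,u\rangle$ are sub-exponential. The $k$-sparse unit vectors have a $1/4$-net, taken support by support, of size at most $\binom nk9^k=e^{O(kL)}$. For $m\ge kL$, Bernstein's inequality and a union bound [22, Chapters 2 and 4] give $d=O(B^2R\sqrt{kL/m})$ with probability at least $1-e^{-kL}$. On this event, Theorem 6 yields
$$\|\hat x-x^*\|_C=O\Big(\frac{B^2R}{\gamma}\sqrt{\frac{kL^3}m}\Big).$$
So two independent studies give nearly the same estimate once $m\gg B^4\gamma^{-2}kL^3$. For features bounded by $1$, one always has $B=O(\sqrt k)$, whatever their correlations.

The conclusion passes to feature sets through a shared random threshold, a device used in [23]. Fix $\beta>0$, draw $\vartheta$ uniformly from $[\beta,2\beta]$, and let $\hat S=\{i:|\hat x_i|>\vartheta\}$. Feature $i$ is selected in exactly one of two studies with probability at most $|\hat x_i-\hat x_i'|/\beta$. Hence
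$$|\hat S|\le\frac{\sqrt k\,R}\beta,\qquad\mathbb E_\vartheta|\hat S\,\triangle\,\hat S'|\le\frac{\sqrt k\,Kd}\beta.$$

## 4 Discussion and Concluding Remarks

The grouping effect does not make an estimator stable, and no fixed convex formulation (1) is both stable and exact. A chain of such formulations, coupled in both directions, has both properties. It attains the optimal trade-off between fit and stability over all designs, and it recovers sparse vectors under the same restricted isometry condition as $\ell_1$-norm minimization. It never certifies that condition, and inspects only the vectors it has computed.

The results have some limitations. The numerical constants are large, and no claim is made about practical performance. The lower bound applies to estimators that must fit the data on every design; it does not say that recovery alone forces a logarithm. In Corollary 1, all copies of the active columns count toward $k$, although the inactive columns may be repeated without limit.

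Finally, the identity (8) depends on the loss being quadratic. It would be worthwhile to know whether exact recovery and stability on every design can also be combined for logistic regression.

## Appendix: Proof of Theorem 6

The first lemma explains the choice of $\psi$. Near a sparse vector, its curvature controls the $\ell_1$-norm of a perturbation.

**Lemma 1.** *Let $r>0$ and $\theta=r/\sqrt k$. Suppose $\sigma_k(z)\le4\sqrt k\,r$. For any $z'$, put $e=z'-z$ and*
$$D=\theta\sum_i[\psi(z_i'/\theta)-\psi(z_i/\theta)]\,e_i,\qquad W=\|e\|_2^2+LD.$$
*Then $\|e\|_C\le4\sqrt W+W/r$.*

**Proof:** Every term of $D$ is nonnegative. Define
$$M_i=\min\Big\{1,\frac{\max\{|z_i|,|z_i'|\}}\theta\Big\}+\frac kn.$$
For $|\zeta|<1$ we have $\psi'(\zeta)\ge1/[L(|\zeta|+k/n)]$. So if $|z_i|,|z_i'|\le\theta$, the $i$-th term of $D$ is at least $e_i^2/(LM_i)$. Otherwise $M_i\ge1$, and $e_i^2/M_i\le e_i^2$. Consequently
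$$\sum_ie_i^2/M_i\le W.$$
On the other hand,
$$\sum_iM_i\le k+\frac{\sigma_k(z)}\theta+\frac{\|e\|_1}\theta+k\le6k+\frac{\|e\|_1}\theta.$$
With $\alpha=\|e\|_1/\sqrt k$, Schwarz' inequality gives $\alpha^2\le(6+\alpha/r)W$. Thus $\alpha\le\sqrt{6W}+W/r$. Adding $\|e\|_2\le\sqrt W$ finishes the proof. $\square$

The second lemma compares two chains of the same length. Only one of them has to pass the test, and the bound for the last vector does not depend on the length.

**Lemma 2.** *Let $(x^j)$ and $(x'^j)$ be the chains of length $N$ for $(G,b)$ and $(G',b')$. Suppose $T_N\le4r_N$ for the first data set, and $1000Ld\le r_N$. Then, with $c_j$ as in (9),*
$$\|x'^j-x^j\|_C\le170\,c_j\,Ld,\qquad1\le j\le N.$$

**Proof:** Put $e^j=x'^j-x^j$, so that $e^0=e^{N+1}=0$. Subtracting the two systems (5) gives
$$(\mathcal M_{G'}e)^j+g'^j-g^j=f^j,\qquad f^j=\mathbf 1_{\{j=N\}}(b'-b)-(G'-G)(x^j-x^{j+1}).$$
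We have $\|x^N\|_C\le R$. The hypothesis on $T_N$ gives $\|x^j-x^{j+1}\|_C\le4r_{j+1}$ for $j<N$. Hence, by (3),
$$\|f^N\|_{(k)}\le d,\qquad\|f^j\|_{(k)}\le2^{1-j}d\quad(j<N).\tag{19}$$

Let $D_j$ be the quantity $D$ of Lemma 1 for $z=x^j$, $z'=x'^j$ and $r=r_j$. The $\ell_1$-term and the constraint in $P_j$ have a monotone subdifferential, so $\langle g'^j-g^j,e^j\rangle\ge D_j$. Pair the equations with $e^j$, sum, and apply (8) and (3). This gives
$$\mathcal E:=Q(e)+\sum_jD_j\le2\sum_j\|f^j\|_{(k)}\|e^j\|_C.\tag{20}$$

Set $X=\sqrt{L\mathcal E}$ and $Y=4X+X^2/r_N$. By (9),
$$\|e^j\|_2^2+LD_j\le c_jX^2.$$
The hypothesis on $T_N$ also gives $\sigma_k(x^j)\le4\sqrt k\,r_j$. Lemma 1 therefore applies, and
$$\|e^j\|_C\le4\sqrt{c_j}\,X+c_jX^2/r_j\le c_jY.\tag{21}$$

Substitute (19) and (21) into (20). Since $c_N=1$, $c_j\le j$ and $\sum_{j\ge1}j2^{1-j}=4$, we obtain
$$X^2\le10Ld\,Y\le40Ld\,X+X^2/100.$$
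Thus $X\le41Ld$, and $Y\le164Ld+41^2Ld/1000\le170Ld$. The conclusion follows from (21). $\square$

**Proof of Theorem 6:** We may assume that $d>0$ and, by symmetry, that $s\le s'$. Put
$$h=1000Ld,\qquad t=s+h.$$

We first show that $s'\le t$. Let $N\ge1$ satisfy $r_N>t$. By (6), Lemma 2 applies at length $N$, and also at length $N-1$ if $N\ge2$. Hence
$$\|z'^N-z^N\|_C\le170Ld,\qquad\|z'^{N-1}-z^{N-1}\|_C\le170Ld.\tag{22}$$
For the chains of length $N$, write $e^j=x'^j-x^j$ and $i=N-j$. Lemma 2 gives
$$2^{j-N}\big(\|e^j\|_C+\|e^{j-1}\|_C\big)\le170Ld\,(2i+3)\,2^{-i}\le510Ld.$$
The function $\sigma_k(\cdot)/\sqrt k$ is $1$-Lipschitz in $\|\cdot\|_C$. So every quantity in the definition of $T_N$ changes by at most $510Ld\le h$. By (6),
$$T_N'\le T_N+h\le3r_N+t.$$
These indices therefore contribute at most $t$ to the supremum defining $s'$. The indices with $r_N\le t$ do so trivially. Thus $s'\le t$.

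If $t\ge r_1=R/2$, then $h\ge R/4$, because $s\le R/4$. In that case
$$\|\hat x-\hat x'\|_C\le2R\le8h.$$

If $t<r_1$, then (7) and (22) give $\|Z(t)-Z'(t)\|_C\le170Ld$, where $Z'$ is the path of the second data set. Both $s$ and $s'$ lie in $[t-h,t]$. By the Lipschitz bound of Theorem 3,
$$\begin{aligned}\|\hat x-\hat x'\|_C&\le\|Z(s)-Z(t)\|_C+\|Z(t)-Z'(t)\|_C+\|Z'(t)-Z'(s')\|_C\\&\le8h+170Ld+8h\le17000\,Ld.\qquad\square\end{aligned}$$
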